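# Estimation of the Conditional Elasticity Function up to the Origin: Minimax Uniform Rates under Mixed Smoothness and Right Censoring

Claude

*Autonomous unpublished manuscript*

The elasticity of a lifetime distribution measures how the accumulated probability responds to a relative change in time. It is a ratio whose two terms vanish at time zero, which makes its uniform estimation delicate. We study the conditional elasticity given $d$ covariates when the hazard rate is $t^{\alpha(x)-1}e^{\beta(t,x)}$. The unknown functions $\alpha>0$ and $\beta$ have mixed Hölder smoothness $(s_0,\dots,s_d)$, and $\alpha\le A$ with $A\ge1$. Censoring is conditionally independent, and the covariate and censoring laws satisfy only a positivity condition. Let $\mu$ be the minimum of $s_0/A,s_1,\dots,s_d$ and $\nu$ its multiplicity. We construct an estimator that needs only an upper bound on the $s_i$ and converges almost surely, uniformly up to time zero, at the rate
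$$(\log n/n)^{\mu/(2\mu+1)}(\log n)^{(\nu-1)(\mu+1)/(2\mu+1)}.$$
This is the minimax rate, logarithms included, unless $A>1$ and $s_0/A$ is the only minimum. In that case the minimax rate at a fixed confidence level is $n^{-s_0/(2s_0+A)}$, and the logarithm is exactly the price of summable error probabilities.

## 1. Introduction

A lifetime $T$ observed with a covariate $X$ can be described by its conditional distribution function $F(t|x)$, its density $f$, its hazard rate $h=f/(1-F)$, its cumulative hazard $H$, or its reversed hazard rate $f/F$. Multiplying the last by $t$ gives the elasticity (see Veres-Ferrer and Pavía [1]):
$$e(t|x)=\frac{tf(t|x)}{F(t|x)}=\frac{th(t|x)}{e^{H(t|x)}-1}.\tag{1}$$
The elasticity does not depend on the unit of time, so we take the observation window to be $I=[0,1]$.

Agbokou [2, Theorem 6] studied a kernel estimator from right-censored data with one covariate. With bandwidth $b_n$, his almost sure uniform bound has order $(\log n/(nb_n^2))^{1/2}+b_n^2$, which is at best $(\log n/n)^{1/3}$. (His formula (38) contains a subdensity, but his weighted estimator targets $f$, so we work with (1).) The bound is stated on an interval containing zero. However, its proof needs $H$ bounded away from zero, and the denominator of the estimator vanishes before the first failure. The argument therefore applies only away from the origin. It also assumes a positive bounded density on $I$, which excludes the Weibull, Burr and Gamma laws unless their index at zero equals one.

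Uniform results for kernel estimators of conditional densities and hazards are given by Maillot and Viallon [3] and Aurouet and Patilea [4]. Musta and Patilea [5] also discuss the reversed hazard rate, and Comte et al. [6] obtain adaptive $L^2$ rates. The exponents of such rates deteriorate with the dimension. Mixed smoothness, which is the form of condition (47) in [2], is known to prevent this. See Neumann [7] for $L^2$ loss, van der Laan [8] for uniform rates up to logarithms, and Munch et al. [9] for the $L^2$ estimation of a bounded log-hazard. At the origin, the elasticity is an index of regular variation. Without covariates, the exponent $s_0/(2s_0+A)$ for this index goes back to Hall and Welsh [10]. Conditional indices are estimated by Gardes and Girard [11].

To our knowledge, the minimax uniform rate for the whole surface $e(t|x)$ has not been determined. We determine it for an index that varies with the covariates, with no smoothness imposed on the covariate or censoring laws. The effect of the origin is to divide the smoothness in time by the largest initial elasticity, when this exceeds one. Under the model assumptions of [2] on a rectangle, the bound $(\log n/n)^{1/3}$ becomes $(\log n/n)^{2/5}$ and holds up to the origin. It becomes $n^{-3/7}\log n$ if the covariate density has a bounded third derivative.

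The main idea is to estimate $\log(th)$ in a norm that measures increments over a doubling of time, using kernels that reproduce $\log t$. The other tools have known sources:

- hyperbolic cross approximation (see Dũng et al. [12]);
- Aalen's least squares on risk sets [13];
- weighted least squares with a controlled Gram matrix (see Cohen and Migliorati [14]; Dũng [15] also controls the masses of dyadic boxes in this way);
- one-step correction on a split sample (see Bickel [16]);
- the selection rule of Goldenshluger and Lepski [17].

Section 2 motivates the model, and Section 3 contains the estimator, the results and the proofs.

## 2. Behavior of Elasticity near the Origin for Some Standard Distributions

We consider hazards for which
$$\theta(t,x):=\log\big(th(t|x)\big)=\alpha(x)\log t+\beta(t,x),\qquad 0<t\le1,\tag{2}$$
where $\alpha>0$ and $\beta$ is continuous up to $t=0$. Put
$$R(t,x)=\frac{H(t|x)}{th(t|x)}=\int_0^1e^{\theta(tv,x)-\theta(t,x)}\frac{dv}{v},\qquad \chi(y)=\frac{y}{e^y-1}.$$
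Then
$$e=\chi(H)/R,\qquad e(0|x):=\lim_{t\downarrow0}e(t|x)=\alpha(x).\tag{3}$$
In the following examples, $\alpha,\vartheta,\kappa$ are positive $C^\infty$ functions of $x$.

**2.1. Weibull Distribution.** Here $th=\alpha(t/\vartheta)^\alpha$. Thus $\beta=\log\alpha-\alpha\log\vartheta$ is smooth of every order.

**2.2. Burr Distribution.** Here $th=\kappa\alpha t^\alpha/(\vartheta+t^\alpha)$, so $\beta=\log(\kappa\alpha)-\log(\vartheta+t^\alpha)$. Differentiation in $x$ only multiplies $t^{\alpha(x)}$ by smooth factors and powers of $\log t$. Hence $\beta$ and its derivatives in $x$ are Hölder in $t$ of every order $s_0<\min\alpha$.

**2.3. Gamma Distribution.** Here $f=\kappa t^{\alpha-1}e^{-t/\vartheta}$, where $\kappa$ is the normalizing factor, and $\beta=\log\kappa-t/\vartheta-\log(1-F)$. Since $F$ is $t^\alpha$ times a smooth function, the conclusion is the same as for the Burr law.

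*Remark 1.* The log-normal law has unbounded elasticity near zero and is outside model (2).

## 3. Statistical Inference on the Elasticity Function

### 3.1. Theoretical Study

Let $X$ take values in $\Delta=[0,1]^d$, $d\ge1$, and let $C$ be a censoring time. We observe $n$ independent copies $(Y_i,\delta_i,X_i)$ of $(T\wedge C,1_{\{T\le C\}},X)$. Everything below is understood for large $n$. Fix an integer $r\ge1$ and set
$$J=\lfloor\log_2(ne^{-\sqrt{\log n}})\rfloor,\qquad \eta_n=e^{-\sqrt{\log n}/4},\qquad \xi_n=e^{(\log n)^{2/3}},$$
$$b=2^{-\lceil(\log n)^{3/4}\rceil},\qquad M=\lceil\log\log n\rceil.$$

**The norm.** Let $\mathcal F$ consist of the functionals $\ell u=u(1)$ and $\ell u=u(t)-u(t')$, where $0<t/2\le t'\le t\le1$. For a function $u$ on $(0,1]\times\Delta$, define
$$\|u\|_*=\sup_{\ell\in\mathcal F,\ x\in\Delta}|\ell u(\cdot,x)|.$$
The function $\log t$ has finite norm. Repeated halving gives, for $t,v\in(0,1]$,
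$$|u(tv,x)-u(t,x)|\le\|u\|_*\big(1+\log_2\tfrac1v\big),\qquad |u(v,x)|\le\|u\|_*\big(2+\log_2\tfrac1v\big).\tag{4}$$

**The kernels.** Let $I_{j,m}=((m-1)2^{-j},m2^{-j}]$ for $1\le m\le2^j$. In the covariate directions, the point $0$ is attached to the first interval.

Let $P_j$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree less than $r$ on each $I_{j,m}$, and let $P_{-1}=0$. For $\mathbf j'=(j_1,\dots,j_d)\in\mathbb N_0^d$, put
$$D_{\mathbf j'}=\bigotimes_{i=1}^d(P_{j_i}-P_{j_i-1}),\qquad \Pi=\sum_{|\mathbf j'|\le J}D_{\mathbf j'},$$
where $|\cdot|$ is the $\ell^1$ norm. The $D_{\mathbf j'}$ are mutually orthogonal projections. Let $V$ be the range of $\Pi$. We use the same symbol for an operator and its kernel.

In time we use the space $\mathcal E=\operatorname{span}\{\log t,1,t,\dots,t^{r-1}\}$. On $I_{j,m}$ with $m\ge2$, let $Q_ju$ be the least squares fit of $u$ from $\mathcal E$ over that interval. On $I_{j,1}$, let it be the element of $\mathcal E$ fitted over the right half $[2^{-j-1},2^{-j}]$. Set $Q_{-1}=0$. For $\mathbf j=(j_0,\mathbf j')$ and a finite set $\mathcal J\subset\mathbb N_0^{d+1}$, put
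$$W_{\mathbf j}=(Q_{j_0}-Q_{j_0-1})\otimes D_{\mathbf j'},\qquad K_{\mathcal J}=\sum_{\mathbf j\in\mathcal J}W_{\mathbf j}.$$
A *cross* is a set $\{\mathbf j:\sum_{i=0}^dj_i/k_i\le1\}$ with $k_0,\dots,k_d\in\{1,\dots,J\}$. Its elements satisfy $|\mathbf j|\le J$. If $\mathcal J$ is an intersection of two crosses, telescoping gives
$$K_{\mathcal J}=\sum_{\mathbf j':\,(0,\mathbf j')\in\mathcal J}Q_{j(\mathbf j')}\otimes D_{\mathbf j'},\qquad j(\mathbf j')=\max\{j_0:(j_0,\mathbf j')\in\mathcal J\}.\tag{5}$$

**The weights.** Consider a block of $n'$ observations. Nonnegative weights $\omega_i$ define a measure $\varpi$ with mass $\omega_i/n'$ at $X_i$, and a self-adjoint operator on $V$,
$$\Gamma v=\int\Pi(\cdot,y)v(y)\,\varpi(dy).$$
The weights are *admissible at time $t$* if $\omega_i=0$ whenever $Y_i<t$, and $\|\Gamma-\mathrm{Id}\|_{2\to2}\le\eta_n$. Among admissible vectors, let $\omega(t)$ minimize $\max_i\omega_i$, with ties broken by least Euclidean norm. Let $\Gamma_t$ be the corresponding operator.

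Weights admissible at time $1$ are admissible at all earlier times. When they exist, we therefore have
$$\max_i\omega_i(t)\le\Omega:=\big\lceil\max_i\omega_i(1)\big\rceil,\qquad t\le1.$$

**The correction step.** Suppose that a function $\tilde\theta$ with $\tilde\theta(t,\cdot)\in V$ is given. Put
$$\tilde h=e^{\tilde\theta}/t,\qquad \Psi(t)=\sup_{u\in[t,1],\ x\in\Delta}1/\tilde h(u|x).$$
A *test function* is a bounded measurable $\phi(t,x)$ that vanishes for $t\notin[1/n,1]$ and satisfies $\phi(t,\cdot)\in V$. For such a function define
$$\Lambda(\phi)=\iint\phi\,(\tilde\theta-1)+\frac1{n'}\sum_{i:\,Y_i\le1}\delta_i\,\omega_i(Y_i)\,\frac{[\Gamma_{Y_i}^{-1}\phi(Y_i,\cdot)](X_i)}{\tilde h(Y_i|X_i)}.\tag{6}$$
For an intersection $\mathcal J$ of two crosses, set
$$\hat\theta_{\mathcal J}(t,x)=\Lambda\big(K_{\mathcal J}(t,x;\cdot,\cdot)\big),$$
$$\sigma_{\mathcal J}^2=\frac{\Omega\log n}{n'}\sum_{\mathbf j\in\mathcal J}2^{|\mathbf j|}\Psi(2^{-j_0-1}),\qquad \pi(\mathcal J)=\lambda(\sigma_{\mathcal J}+\xi_n\sigma_{\mathcal J}^2),$$
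where $\lambda$ is a constant. With $\mathcal J_1$ ranging over crosses, let
$$\hat B(\mathcal J)=\max_{\mathcal J_1}\big(\|\hat\theta_{\mathcal J_1}-\hat\theta_{\mathcal J\cap\mathcal J_1}\|_*-2\pi(\mathcal J_1)\big)_+.$$
The *correction* of $\tilde\theta$ is $\hat\theta_{\hat{\mathcal J}}$, where $\hat{\mathcal J}$ is the first cross, in a fixed order, that minimizes $\hat B+2\pi$. It again belongs to $V$ as a function of $x$. If no weights are admissible at time $1$, the correction is $\tilde\theta$ itself.

**The estimator.** Form disjoint blocks $0,\dots,M-1$ of size $\lfloor n/(2M)\rfloor$ and a block $M$ of size $\lfloor n/2\rfloor$.

Partition $(0,1]\times\Delta$ into products of a dyadic interval of length $b^2$ and a dyadic cube of side $b$. For $t\ge b$, let $h^{(0)}(t|x)$ be the number of observed failures divided by the total time at risk in the cell of $(t,x)$, both computed from block $0$. Set it equal to $1$ if there is no failure. Put $\theta_0=\log(th^{(0)})$ for $t\ge b$. For $t<b$, extend $\theta_0$ by the affine function of $\log t$ passing through its values at $b$ and $2b$.

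For $l=1,\dots,M$, let $\theta_l$ be the correction of $\theta_{l-1}$ computed from block $l$. Our estimator $e_n$ is the elasticity (1) of the hazard $e^{\theta_M}/t$, extended to $t=0$ by its limit. Near zero, $\theta_M(\cdot,x)$ belongs to $\mathcal E$. If its coefficient of $\log t$ is not positive, we set $e_n(\cdot|x)=0$.

#### 3.1.1. Assumptions

Let $\mathbf s=(s_0,\dots,s_d)$ have positive entries, coordinate $0$ being time, and let $p_i=\lceil s_i\rceil-1$. Write $\nabla_{i,v}$ for the first difference of step $v\neq0$ in coordinate $i$. Let $\mathcal O_i$ consist of the operators
$$\partial_i^q\quad(0\le q\le p_i)\qquad\text{and}\qquad |v|^{-(s_i-p_i)}\nabla_{i,v}\partial_i^{p_i}.$$
A function $u$ on $I\times\Delta$ belongs to the mixed Hölder class $\mathcal M^{\mathbf s}(L)$ if its derivatives of order at most $p_i$ in each coordinate $i$ are continuous and
$$|O_0O_1\cdots O_du|\le L\qquad\text{for all }O_i\in\mathcal O_i,$$
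wherever the left side is defined.

*(1) The Model Assumptions*

**A₁.** $T$ and $C$ are conditionally independent given $X$.

**A₂.** $P(X\in B,\ Y\ge1)\ge|B|/L$ for every Borel set $B\subset\Delta$, where $|B|$ is its volume.

**A₃.** On $I\times\Delta$ we have $F(t|x)=1-\exp(-\int_0^th(u|x)\,du)$, where $h$ satisfies (2) with $\alpha,\beta\in\mathcal M^{\mathbf s}(L)$ and $1/L\le\alpha\le A$. Here $A\ge1$.

Let $\mathcal P=\mathcal P(\mathbf s,A,L)$ be the class of laws satisfying A₁–A₃.

*(2) The Kernel Assumption*

**K.** We have $r\ge\max_is_i$ and $\lambda\ge\lambda_0(d,r)$, where $\lambda_0$ is the constant obtained in the proof of Proposition 4.

*Remark 2.* The estimator uses only $d$, $r$ and $\lambda$. It does not use $\mathbf s$, $A$ or $L$. The laws of $X$ and $C$ may have atoms, and the censoring law may depend on $x$ in an arbitrary measurable way.

#### 3.1.2. Strong Consistency and Optimality

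Put $\mathbf w=(w_0,\dots,w_d)=(A,1,\dots,1)$ and
$$\mu=\min_i s_i/w_i,\qquad E=\{i:s_i/w_i=\mu\},\qquad \nu=\#E.$$
For $1\le z\le\log n$, define
$$\rho_n(z)=\Big(\frac zn\Big)^{\mu/(2\mu+1)}(\log n)^{(\nu-1)(\mu+1)/(2\mu+1)},\qquad \rho_n=\rho_n(\log n).$$
We say that *the origin dominates* if $A>1$ and $E=\{0\}$.

Unless stated otherwise, constants depend only on $d,r,\lambda,\mathbf s,A,L$. This includes those implicit in $\lesssim$ and $\asymp$, and the threshold for large $n$. We write $\|e_n-e\|_\infty$ for the supremum over $I\times\Delta$.

**Proposition 3.** *Under A₁–A₃, let $s_*=\min(1,s_0,\dots,s_d)$. With probability at least $1-n^{-3}$, we have $\|\theta_0-\theta\|_*\le b^{s_*/2}$.*

**Proposition 4.** *Assume A₁–A₃ and K. Let $\tilde\theta$ be nonrandom, with $\tilde\theta(t,\cdot)\in V$ and $\epsilon=\|\tilde\theta-\theta\|_*\le1/\xi_n$. Let $n/\log n\le n'\le n$. With probability at least $1-2n^{-3}$, the correction $\hat\theta$ satisfies*
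$$\|\hat\theta-\theta\|_*\le c_1(n/n')^{1/2}\rho_n+5\xi_n^2\epsilon^2.$$

Iterating the second proposition from the first gives the main result.

**Theorem 5.** *Under K, there is a constant $c_2$ such that, for large $n$,*
$$\sup_{P\in\mathcal P}P\big(\|e_n-e\|_\infty>c_2\rho_n\big)\le n^{-2}.$$
*In particular, under A₁–A₃ and K,*
$$\sup_{t\in[0,1],\ x\in\Delta}|e_n(t|x)-e(t|x)|=O(\rho_n)\quad\text{a.s.}$$

**Theorem 6.** *Suppose that the origin dominates. There is a constant $c_3$ such that, for large $n$ and $1\le z\le\log n$, an estimator $\check e_n$ depending on $\mathbf s,A,z$ satisfies*
$$\sup_{P\in\mathcal P}P\big(\|\check e_n-e\|_\infty>c_3(z/n)^{s_0/(2s_0+A)}\big)\le e^{-z}.$$

**Theorem 7.** *Let $L\ge A+7$. There is a constant $c_4>0$ such that, for large $n$ and $1\le z\le\log n$,*
$$\inf_{\hat e}\sup_{P\in\mathcal P}P\big(\|\hat e-e\|_\infty\ge c_4\rho_n(z)\big)\ge e^{-z}/4,\tag{7}$$
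*the infimum being over all estimators. If the origin does not dominate, then also*
$$\liminf_{n\to\infty}\ \inf_{\hat e}\sup_{P\in\mathcal P}P\big(\|\hat e-e\|_\infty\ge c_4\rho_n\big)\ge1/2.\tag{8}$$

*Remark 8.* For $L\ge A+7$ and a fixed small error probability, the minimax rate is therefore $n^{-s_0/(2s_0+A)}$ when the origin dominates, and $\rho_n$ otherwise. In both cases, (7) with $z=\log n$ shows that $\rho_n$ is the best rate with summable worst-case error probabilities.

#### 3.1.3. Auxiliary Lemmas and Proofs of Results

Assumptions A₁–A₃ and K are in force until the proof of Theorem 7. The first lemma explains the choice of norm.

**Lemma 9.** *If $\epsilon=\|\hat\theta-\theta\|_*$ is small enough, the elasticity $\hat e$ of the hazard $e^{\hat\theta}/t$ satisfies $|\hat e-e|\lesssim\epsilon$ on $(0,1]\times\Delta$.*

*Proof.* Let $u=\hat\theta-\theta$ and $\epsilon\le1/(4L)$. By (4), both $|e^{u(tv,x)-u(t,x)}-1|$ and $|e^{u(v,x)}-1|$ are
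$$\lesssim\epsilon\,\big(1+\log(1/v)\big)\,v^{-1/(2L)}.$$
The integrands of $R$ and of $H(t|x)=\int_0^te^{\theta(v,x)}dv/v$ are comparable to $v^{\alpha(x)-1}$, and $1/L\le\alpha\le A$. Hence $R\asymp1$ and $|\hat R-R|+|\hat H-H|\lesssim\epsilon$. Since $\chi$ is bounded and Lipschitz on $[0,\infty)$, the result follows from $e=\chi(H)/R$. □

Call a functional *elementary for $I_{j,m}$* if it is the evaluation at a point of $I_{j,m}\cap[2^{-j-1},1]$, or if $m=1$ and it is an increment in $\mathcal F$ with both points in $I_{j,1}$. For each $j$, every $\ell\in\mathcal F$ is elementary or is a difference of two elementary functionals. Indeed, $t>2^{-j}$ forces $t'>2^{-j-1}$.

**Lemma 10.** *The following hold, with constants depending only on $d,r$ in (a) and (b).*

*(a) If $\ell$ is elementary for $I_{j,m}$, then $\ell Q_ju=\int qu$, where $|q|\lesssim2^j$ and $q$ vanishes outside $I_{j,m}\cap[m2^{-j-1},1]$.*

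*(b) We have $|D_{\mathbf j'}(x,\cdot)|\lesssim2^{|\mathbf j'|}1_B$ for a dyadic box $B$ of volume at most $2^{d-|\mathbf j'|}$. If $|\mathbf j'|\le J$, then $1_B\in V$.*

*(c) We have $\|W_{\mathbf j}\theta\|_*\lesssim2^{-\mathbf s\cdot\mathbf j}$ and $\theta=\sum_{\mathbf j}W_{\mathbf j}\theta$. For $1/n\le t\le 1$,*
$$\|\theta(t,\cdot)-\Pi\theta(t,\cdot)\|_\infty\lesssim(\log n)^{d+1}2^{-\mu J}.$$

*Proof.* (a) For $m=1$, the substitution $y=2^jt$ preserves $\mathcal E$. The coefficients of the fit in the basis $\log y,1,\dots,y^{r-1}$ are integrals of $u(2^{-j}\cdot)$ against fixed bounded functions on $[1/2,1]$. Every elementary functional is bounded by $1$ on this basis.

For $m\ge2$, substitute $t=2^{-j}(m-1+y)$. Then $\mathcal E$ becomes the span of
$$1,\ y,\ \dots,\ y^{r-1},\ \int_0^y(y-v)^{r-1}(1+\tau v)^{-r}dv,\qquad \tau=\frac1{m-1}.$$
These functions are linearly independent on $[0,1]$ for every $\tau\in[0,1]$, including $\tau=0$, and are jointly continuous in $(\tau,y)$. By compactness, their inverse Gram matrices are uniformly bounded, and so are the projection kernels. Rescaling proves (a).

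(b) Take the box containing $x$ whose levels are $(j_i-1)_+$, and use $|P_j(x,y)|\lesssim2^j$.

(c) For a function of coordinate $i$ alone, let $[u]_i=\sup_{O\in\mathcal O_i}\|Ou\|_\infty$. Taylor's formula on each $I_{j,m}$ writes $u$ as a piecewise polynomial of degree less than $r$ plus a remainder $O(2^{-s_ij}[u]_i)$. Both $P_j$ and $Q_j$ reproduce the piecewise polynomial. The $P_j$ are uniformly bounded in $\|\cdot\|_\infty$, and by (a) the $Q_j$ are uniformly bounded from $\|\cdot\|_\infty$ to $\|\cdot\|_*$. Consequently, for $j\ge0$,
$$\|(P_j-P_{j-1})u\|_\infty\lesssim2^{-s_ij}[u]_i,\qquad \|(Q_j-Q_{j-1})u\|_*\lesssim2^{-s_0j}[u]_0.$$
The integral operators in one coordinate commute with derivatives and differences in the others. Applying these inequalities one coordinate at a time gives the bound for $W_{\mathbf j}\beta$, as well as
$$\|D_{\mathbf j'}\alpha\|_\infty+\|D_{\mathbf j'}\beta(t,\cdot)\|_\infty\lesssim2^{-(s_1j_1+\dots+s_dj_d)}.\tag{9}$$
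Since $Q_j\log=\log$, the function $W_{\mathbf j}(\alpha\log t)$ equals $(D_{\mathbf j'}\alpha)\log t$ if $j_0=0$ and vanishes otherwise. This proves the first bound.

The cubic partial sums $(Q_l\otimes P_l^{\otimes d})\theta$ tend pointwise to $\theta$ by continuity, which identifies the sum of the series. The last bound follows by summing (9) over $|\mathbf j'|>J$, because $s_i\ge\mu$ and $|\log t|\le\log n$. □

For $1\le z\le\log n$, define the real number $k$ by
$$2^{(2\mu+1)k}=n(\log n)^{\nu-1}/z.\tag{10}$$
Then $k\asymp\log n$ and
$$2^{-\mu k}k^{\nu-1}\asymp\big(z2^kk^{\nu-1}/n\big)^{1/2}\asymp\rho_n(z).\tag{11}$$

**Lemma 11.** *There is a cross $\mathcal J(z)$ such that*
$$\sum_{\mathbf j\in\mathcal J(z)}2^{\mathbf w\cdot\mathbf j}\lesssim2^kk^{\nu-1},\qquad \sum_{\mathbf j\notin\mathcal J(z)}2^{-\mathbf s\cdot\mathbf j}\lesssim2^{-\mu k}k^{\nu-1}.$$
*On this cross, $\mathbf w\cdot\mathbf j\le k+O(1)-c\sum_{i\notin E}j_i$ for some $c>0$.*

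*Proof.* Put $\gamma_i=(w_is_i/\mu)^{1/2}$ and $k_i=\lceil k/\gamma_i\rceil$, which is at most $J$ for large $n$. The resulting cross contains $\{\boldsymbol\gamma\cdot\mathbf j\le k\}$ and is contained in $\{\boldsymbol\gamma\cdot\mathbf j\le k+\max_i\gamma_i\}$.

We have $w_i\le\gamma_i\le s_i/\mu$, with both inequalities strict for $i\notin E$. Thus, for some $c>0$,
$$\mathbf w\cdot\mathbf j\le\boldsymbol\gamma\cdot\mathbf j-c\sum_{i\notin E}j_i,\qquad \mathbf s\cdot\mathbf j\ge\mu\,\boldsymbol\gamma\cdot\mathbf j+c\sum_{i\notin E}j_i.$$
Once the coordinates outside $E$ are fixed, the shell $l-1<\boldsymbol\gamma\cdot\mathbf j\le l$ contains $O((1+l)^{\nu-1})$ indices. The whole shell therefore contributes $O(2^l(1+l)^{\nu-1})$ to the first sum and $O(2^{-\mu l}(1+l)^{\nu-1})$ to the second. Sum over $l\le k+O(1)$ and over $l>k$, respectively. □

The next lemma replaces all smoothness conditions on the covariate and censoring laws.

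**Lemma 12.** *Let $n/\log n\le n'\le n$.*

*(a) The event $\mathcal A$ that admissible weights exist at time $1$ and $\Omega\le L+1$ has probability at least $1-n^{-3}$.*

*(b) For any admissible weights, put $Su=\Gamma^{-1}\int\Pi(\cdot,y)u(y)\,\varpi(dy)$. For $v\in V$ and bounded $u$,*
$$Sv=v,\qquad\|\Gamma^{-1}v\|_\infty\le\xi_n\|v\|_\infty,\qquad\|Su\|_\infty\le\xi_n\|u\|_\infty.$$

*Proof.* (a) By A₂, Lebesgue measure has a density $g\le L$ with respect to $P(X\in\cdot\,,Y\ge1)$. Take $\omega_i=g(X_i)1_{\{Y_i\ge1\}}$. Then $\Gamma$ has mean $\mathrm{Id}$ and is a sum of independent positive semidefinite operators. By Lemma 10(b), their norms are at most
$$\kappa=L\sup_x\Pi(x,x)/n'\lesssim2^JJ^d/n'.$$
For such a sum, the matrix Chernoff inequality (Tropp [18, Theorem 1.1]) gives
$$P(\|\Gamma-\mathrm{Id}\|_{2\to2}>\eta_n)\le2\dim(V)\,e^{-\eta_n^2/(3\kappa)}.$$
Here $\dim V\le\sup_x\Pi(x,x)\le n$, and $\eta_n^2/\kappa\gtrsim e^{\sqrt{\log n}/2}/(\log n)^{d+1}$. This proves (a).

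(b) For the boxes of Lemma 10(b), admissibility gives $\varpi(B)=\langle\Gamma1_B,1_B\rangle\le2|B|$. Hence
$$\sup_x\int|\Pi(x,y)|\,\varpi(dy)\lesssim J^d.\tag{12}$$
Also $\|v\|_\infty\le\sqrt n\,\|v\|_2$ on $V$. Therefore, for a constant $c$ and all $q\ge0$,
$$\|(\mathrm{Id}-\Gamma)^qv\|_\infty\le\min\{(cJ^d)^q,\ \sqrt n\,\eta_n^q\}\,\|v\|_\infty.$$
Split the series $\Gamma^{-1}=\sum_q(\mathrm{Id}-\Gamma)^q$ at $q_0=\lceil2\sqrt{\log n}\rceil$, for which $\sqrt n\,\eta_n^{q_0}\le1$. This gives
$$\|\Gamma^{-1}\|_{\infty\to\infty}\le\exp\{O(\sqrt{\log n}\,\log\log n)\}.$$
Together with (12), this proves both inequalities. The identity $Sv=v$ follows from the definition of $\Gamma$. □

**Lemma 13.** *In the setting of Proposition 4, $\Psi(t)\lesssim t^{1-A}$ for $t\ge1/n$. On $\mathcal A$ there is a random linear functional $Z$ such that, for every test function,*
$$\Big|\Lambda(\phi)-\iint\phi\theta-Z(\phi)\Big|\le\xi_n^{3/2}(\epsilon^2+n^{-\mu})\|\phi\|_1.\tag{13}$$
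*Let $\Phi$ be a nonrandom family of test functions spanning a space of dimension at most $2(r+1)r^d$. Suppose that $\iint\Psi\phi^2\le\upsilon$ and $\sup\Psi|\phi|\le\upsilon$ on $\Phi$. For $y>0$, put $\varsigma=(\Omega\upsilon y/n')^{1/2}$. Then, with $c_0=c_0(d,r)$,*
$$P\Big(\mathcal A,\ \sup_{\phi\in\Phi}|Z(\phi)|>c_0(\varsigma+\xi_n\varsigma^2)\Big)\lesssim e^{-y}.\tag{14}$$

*Proof.* By (4), $|\theta-\tilde\theta|\lesssim\epsilon\log n=o(1)$ for $t\ge1/n$. On this range $h\le2\tilde h$, so $1/\tilde h\le2e^Lt^{1-A}$. This gives the bound on $\Psi$.

Let $N_i(t)=\delta_i1_{\{Y_i\le t\}}$. Use the filtration in which all covariates and censoring times are known at time zero and the $T_i$ are revealed as they occur. By A₁, $N_i$ has intensity $1_{\{Y_i\ge t\}}h(t|X_i)$, and almost surely no two of these processes jump together on $I$. The weights $\omega_i(t)$ are predictable, since they depend only on the covariates and the risk set $\{i:Y_i\ge t\}$.

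The sum in (6) is thus a sum of integrals with respect to the $N_i$. With $S_t$ the operator of Lemma 12(b) at time $t$, its compensator is
$$\int_0^1\big\langle\phi(t,\cdot),\,S_t[(h/\tilde h)(t|\cdot)]\big\rangle\,dt.$$
Let $Z(\phi)$ be the sum minus its compensator. For $t\ge1/n$, Taylor's formula and Lemma 10(c) give
$$h/\tilde h=e^{\theta-\tilde\theta}=(1+\Pi\theta-\tilde\theta)+\varrho,\qquad |\varrho|\lesssim\epsilon^2\log^2n+(\log n)^{d+1}2^{-\mu J}.$$
The term in parentheses lies in $V$ and is fixed by $S_t$. Moreover $\langle\phi,\Pi\theta\rangle=\langle\phi,\theta\rangle$ and $\|S_t\varrho\|_\infty\le\xi_n\|\varrho\|_\infty$. Since $2^{-\mu J}\lesssim n^{-\mu}e^{\mu\sqrt{\log n}}$, this proves (13).

For (14), fix an integer $1\le o\le L+1$. Replace the integrands by zero at those times at which the weights do not exist or their maximum exceeds $o$. This modification is predictable and changes nothing on $\mathcal A\cap\{\Omega=o\}$. The resulting martingale has jumps at most $\kappa=o\xi_n\upsilon/n'$. Since $h/\tilde h^2\le2\Psi$ and
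$$\frac1{n'}\sum_i\omega_i(t)\,[\Gamma_t^{-1}\phi(t,\cdot)](X_i)^2=\langle\Gamma_t^{-1}\phi(t,\cdot),\phi(t,\cdot)\rangle\le2\|\phi(t,\cdot)\|_2^2,$$
its predictable variation is at most $\upsilon'=4o\upsilon/n'$.

A martingale started at zero with these two bounds exceeds $a$ in absolute value at time $1$ with probability at most $2\exp\{-a^2/(2(\kappa a+\upsilon'))\}$ (van de Geer [19, Lemma 2.1]). Take $a=2\sqrt{\upsilon'y}+4\kappa y$ and sum over $o$. This gives (14) for a single $\phi$, with constant $4$.

Finally, $\Phi$ is a bounded subset of its span. Choose a basis from $\Phi$ whose determinant has at least half the supremum of the possible absolute values. By Cramer's rule, every element of $\Phi$ has coefficients at most $2$ in absolute value in this basis. A union bound over the basis proves (14). □

*Proof of Proposition 3.* A cell meeting $[b,1]\times\Delta$ lies in $[b/2,1]\times\Delta$. The oscillation of $\log h$ on it is $O(\epsilon')$, where $\epsilon'=b^{s_*}\log(1/b)$.

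The failure count, and the time at risk divided by $b^2$, are sums of independent variables in $[0,1]$. By A₂, A₃ and $b=n^{-o(1)}$, both sums have mean at least $n^{1-o(1)}$. By Chernoff's inequality, with probability at least $1-n^{-3}$ they are within a factor $1\pm b$ of their means in all these cells. By A₁, the mean count divided by the mean time at risk lies between the infimum and the supremum of $h$ on the cell. Hence $|\theta_0-\theta|\lesssim\epsilon'$ for $t\ge b$.

For $t\le2b$ we have $\theta=\alpha(x)\log t+\beta(0,x)+O(b^{s_*})$. Comparing values at $b$ and $2b$ shows that, for $t\le b$,
$$\theta_0-\theta=a(x)\log(t/b)+O(\epsilon'),\qquad |a(x)|\lesssim\epsilon'.$$
Thus $\|\theta_0-\theta\|_*\lesssim\epsilon'=o(b^{s_*/2})$. □

*Proof of Proposition 4.* Let $\mathcal J$ be an intersection of two crosses, $\ell\in\mathcal F$ and $x\in\Delta$. By (5),
$$\ell\hat\theta_{\mathcal J}(\cdot,x)=\Lambda(\phi),\qquad \ell (K_{\mathcal J}\theta)(\cdot,x)=\iint\phi\theta,\qquad \phi(u,y)=\sum_{\mathbf j'}q_{\mathbf j'}(u)D_{\mathbf j'}(x,y),\tag{15}$$
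where $q_{\mathbf j'}$ is the kernel of $\ell Q_{j(\mathbf j')}$. By Lemma 10(a,b), $\phi$ is a test function with $\|\phi\|_1\lesssim J^d$. The same lemma and the orthogonality of the functions $D_{\mathbf j'}(x,\cdot)$ give
$$\iint\Psi\phi^2+\sup\Psi|\phi|\le c(d,r)\sum_{\mathbf j'}2^{j(\mathbf j')+|\mathbf j'|}\Psi(2^{-j(\mathbf j')-1})\le c(d,r)\sum_{\mathbf j\in\mathcal J}2^{|\mathbf j|}\Psi(2^{-j_0-1}).$$

Group these test functions according to $\mathcal J$, the type of $\ell$, and the dyadic cells of level $J$ containing $t$, $t'$ and $x$. There are $O(n^{d+3})$ groups. On a cell, $K_{\mathcal J}(t,x;u,y)$ belongs to $\mathcal E$ as a function of $t$ and is a polynomial of degree less than $r$ in each coordinate of $x$. Each group therefore spans a space of dimension at most $2(r+1)r^d$.

Apply (14) to every group with $y=(d+7)\log n$, and use (13) and Lemma 12(a). We obtain a constant $\lambda_0(d,r)$ such that, for $\lambda\ge\lambda_0$ and with probability at least $1-2n^{-3}$, the event $\mathcal A$ occurs and
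$$\|\hat\theta_{\mathcal J}-K_{\mathcal J}\theta\|_*\le\pi(\mathcal J)+\Sigma_n,\qquad \Sigma_n=\xi_n^2(\epsilon^2+n^{-\mu}),\tag{16}$$
for all such $\mathcal J$.

Work on this event. For a cross $\mathcal J$, put $B(\mathcal J)=\sum_{\mathbf j\notin\mathcal J}\|W_{\mathbf j}\theta\|_*$. Since $\pi$ increases with the set, (16) gives $\hat B(\mathcal J)\le B(\mathcal J)+2\Sigma_n$. Passing through $\hat\theta_{\mathcal J\cap\hat{\mathcal J}}$, we get
$$\|\hat\theta_{\hat{\mathcal J}}-\hat\theta_{\mathcal J}\|_*\le\hat B(\mathcal J)+2\pi(\hat{\mathcal J})+\hat B(\hat{\mathcal J})+2\pi(\mathcal J)\le2\hat B(\mathcal J)+4\pi(\mathcal J).$$
Therefore
$$\|\hat\theta_{\hat{\mathcal J}}-\theta\|_*\le3B(\mathcal J)+5\pi(\mathcal J)+5\Sigma_n.$$

Take $\mathcal J=\mathcal J(\log n)$. The bound on $\Psi$ gives $2^{|\mathbf j|}\Psi(2^{-j_0-1})\lesssim2^{\mathbf w\cdot\mathbf j}$. Lemmas 10(c) and 11, with (11), then yield
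$$B(\mathcal J)\lesssim\rho_n,\qquad \sigma_{\mathcal J}\lesssim(n/n')^{1/2}\rho_n.$$
Since $\xi_n\sigma_{\mathcal J}\to0$ and $\xi_n^2n^{-\mu}=o(\rho_n)$, the proposition follows. □

*Proof of Theorem 5.* Put $y_l=5\xi_n^2\|\theta_l-\theta\|_*$ and $a_n=\xi_n^3\rho_n$, so that $a_n\to0$. By Proposition 3, with probability at least $1-n^{-3}$,
$$2y_0\le\exp\{-c(\log n)^{3/4}\}$$
for some $c>0$. Whenever $y_{l-1}\le1$, Proposition 4 applies conditionally on the earlier blocks and gives $y_l\le a_n+y_{l-1}^2$. By induction, outside an event of probability $(2M+1)n^{-3}\le n^{-2}$, its conclusion holds at every step and
$$y_l\le\max\{2a_n,\ \tfrac12(2y_0)^{2^l}\}.$$
We have $2^M\ge(\log n)^{\log2}$ and $\log2+3/4>1$. Hence $y_{M-1}\le2a_n$, and so
$$\|\theta_{M-1}-\theta\|_*\le\xi_n\rho_n.\tag{17}$$
The last block has size $\lfloor n/2\rfloor$. Its correction therefore satisfies
$$\|\theta_M-\theta\|_*\lesssim\rho_n+\xi_n^4\rho_n^2\lesssim\rho_n.$$
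Taking increments near zero shows that the coefficient of $\log t$ in $\theta_M(\cdot,x)$ is $\alpha(x)+O(\rho_n)>0$. Lemma 9 now gives the bound for $t>0$, and it passes to the limit at $t=0$. The almost sure statement follows from the Borel–Cantelli lemma. □

*Proof of Theorem 6.* Define $\check e_n$ like $e_n$, but use the cross $\mathcal J(z)$ in the last correction. Outside an event of probability $n^{-2}\le e^{-z}/2$, the bound (17) holds and $\mathcal A$ occurs for the last block.

Here $\nu=1$ and $\rho_n(z)=(z/n)^{s_0/(2s_0+A)}$. Lemmas 10(c) and 11 give $B(\mathcal J(z))\lesssim\rho_n(z)$, and (17) gives $\Sigma_n=o(\rho_n(1))$. By (13) and Lemma 9, it remains to bound $Z(\phi)$ uniformly over the functions in (15), conditionally on the earlier blocks.

Fix $\mathbf j'$ and write $j=j(\mathbf j')$. Fix also $m\le2^j$ and one of the $2^{|\mathbf j'|}$ dyadic boxes of levels $\mathbf j'$. Consider the functions $q\otimes D_{\mathbf j'}(x,\cdot)$, where $x$ lies in this box and $q$ is the kernel of $\ell Q_j$ for a functional $\ell$ elementary for $I_{j,m}$. They span a space of dimension at most $(r+1)r^d$. By Lemma 10(a,b) and the bound on $\Psi$, inequality (14) applies with
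$$\upsilon\asymp2^{Aj+|\mathbf j'|}m^{1-A}.$$
Use it with $y=z+c'+2|\mathbf j'|+2\log m$. For a large constant $c'$, the failure probabilities sum over all $\mathbf j'$, $m$ and boxes to at most $e^{-z}/2$.

Because $A>1$, we have $m^{1-A}y\lesssim z(1+|\mathbf j'|)$ uniformly in $m$. Because $E=\{0\}$, Lemma 11 gives $Aj+|\mathbf j'|\le k+O(1)-c|\mathbf j'|$. Thus
$$\varsigma^2\lesssim(z2^k/n)(1+|\mathbf j'|)2^{-c|\mathbf j'|},$$
and in particular $\xi_n\varsigma\le1$. Each $q_{\mathbf j'}$ in (15) involves at most two elementary functionals. Summing over $\mathbf j'$ gives
$$\sup|Z(\phi)|\lesssim(z2^k/n)^{1/2}\asymp\rho_n(z).\qquad\square$$

*Proof of Theorem 7.* Take $X$ uniform and $C\equiv2$. We may let the estimator observe $(T_i,X_i)$, since this only gives it more information. All hazards below equal $1$ for $t>1$. On $(0,1]$, the law $P_0$ has hazard $h_0=t^{A-1}$, and $P_U$ has hazard $h_0e^U$.

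*Step 1: the perturbations.* Let $\psi$ be a $C^\infty$ function with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ near zero. With $k$ given by (10), let $\mathcal S$ be the set of indices $\mathbf j$ such that
$$j_i=0\ \ (i\notin E),\qquad w_ij_i\ge k/(2\nu)\ \ (i\in E),\qquad k-A<\mathbf w\cdot\mathbf j\le k.$$
Then $\#\mathcal S\asymp k^{\nu-1}$. For a center $\mathbf a=(a_0,\mathbf a')\in[1/4,3/4]^{d+1}$ and a small constant $c>0$, put
$$U(t,x)=-c\,2^{-\mu k}\sum_{\mathbf j\in\mathcal S}\zeta_{j_0}(t)\prod_{i=1}^d\psi\big(2^{j_i}(x_i-a_i)\big).$$
The time factor is chosen as follows.

- In Case I, when $A=1$ and $0\in E$, take $\zeta_j(t)=\psi(2^j(t-a_0))$.
- In Case II, which covers all other situations, take $\zeta_j(t)=\psi(2^jt)\log(2^jt)$.

Let $\varepsilon=c2^{-\mu k}\#\mathcal S\asymp c\rho_n(z)$. In both cases, $|U|\le\varepsilon(1+\log(1/t))$. The implicit constants below do not depend on $c\le1$.

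*Step 2: membership in $\mathcal P$.* In Case II,
$$\zeta_j(t)=\log t+j\log2+\psi_1(2^jt),\qquad \psi_1(y)=(\psi(y)-1)\log y.$$
The first term changes $\alpha$, and the other two change $\beta$.

Let $\varphi$ be $\psi$ or $\psi_1$. Each of its derivatives of positive order vanishes near zero and is $O((1+|y|)^{-1})$. We claim that, uniformly in the evaluation point, the translation $a$ and $O\in\mathcal O_i$,
$$\sum_{j\ge0}2^{-s_ij}\big|O[\varphi(2^j(\cdot-a))]\big|\lesssim1,\tag{18}$$
where $a=0$ when $\varphi=\psi_1$. There are three situations.

- If $O=\partial_i^q$, the terms are $O((1+j)2^{-(s_i-q)j})$, and $q<s_i$.
- If $O$ is a difference quotient of step $v$ and $\tau=s_i-p_i<1$, the sum is $\lesssim|v|^{-\tau}\sum_j2^{-\tau j}\log(1+2^j|v|)\lesssim1$.
- If $O$ is a difference quotient and $s_i-p_i=1$, writing each difference as an integral bounds the sum by $\sup_y\sum_j|\varphi^{(p_i+1)}(2^jy)|<\infty$.

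This proves (18). The analogous bound for the constant time factors $1$ and $j\log2$ is immediate.

On $\mathcal S$ we have $2^{-\mu k}\le2^{-\mathbf s\cdot\mathbf j}$. Multiplying the one-dimensional bounds shows that the changes in $\alpha$ and $\beta$ belong to $\mathcal M^{\mathbf s}(1)$ for small $c$. Moreover $A-\varepsilon\le\alpha\le A$ and $H(1|x)\le2$. Since $L\ge A+7\ge8>e^2$, both $P_0$ and $P_U$ belong to $\mathcal P$.

*Step 3: separation.* In Case II, (3) gives $e_U(0|\mathbf a')=A-\varepsilon$, whereas $e_0(0|\mathbf a')=A$. In Case I, $U(\mathbf a)=-\varepsilon$, while $H$ changes by $O(\varepsilon2^{-k/(2\nu)})$. By (1), the elasticity at $\mathbf a$ is then multiplied by $1-\varepsilon+o(\varepsilon)$. In both cases,
$$\|e_U-e_0\|_\infty\ge2c_4\rho_n(z)\tag{19}$$
for some $c_4>0$ depending on $c$.

*Step 4: likelihood ratios.* Extend $U$ by zero for $t>1$. The likelihood ratio of one observation is
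$$\mathcal L_U=\exp\Big\{U(T,X)-\int_0^T(e^U-1)h_0\,dt\Big\}.$$
For two perturbations,
$$\mathcal L_U\mathcal L_{U'}=\mathcal L_{U+U'}\exp\Big\{\int_0^T(e^U-1)(e^{U'}-1)h_0\,dt\Big\},\qquad \mathbb E_0[\mathcal L_{U+U'}|X]=1.\tag{20}$$
We have $(e^U-1)^2\lesssim U^2t^{-2\varepsilon}$, and $\int_0^1(e^U-1)^2h_0\,dt\to0$ uniformly in $x$. Hence
$$\mathbb E_0\mathcal L_U^2-1\lesssim\iint U^2t^{A-1-2\varepsilon}\,dt\,dx.$$

Two covariate factors of levels $j$ and $l$ have inner product $O(2^{-\max(j,l)})$. For the time factors with $j\le l\le k$,
$$\int_0^1|\zeta_j\zeta_l|\,t^{A-1-2\varepsilon}dt\lesssim(1+l-j)2^{-Al}.$$
In Case I this follows from the length of the support, which stays away from zero. In Case II it follows by substituting $y=2^lt$ and using $\varepsilon k\to0$.

Expanding the square, we find
$$\mathbb E_0\mathcal L_U^2-1\lesssim c^22^{-2\mu k}\sum_{\mathbf j,\mathbf l\in\mathcal S}2^{-k}(1+|\mathbf j-\mathbf l|)2^{-|\mathbf j-\mathbf l|/2}\lesssim c^22^{-(2\mu+1)k}k^{\nu-1}\lesssim\frac{c^2z}n.$$
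The likelihood ratio of the whole sample therefore has second moment at most $e^{c_5c^2z}$, where $c_5$ does not depend on $c$.

*Step 5: conclusion.* Choose $c$ so that $c_5c^2\le1$. Let $\mathcal G$ be the event $\|\hat e-e_U\|_\infty<c_4\rho_n(z)$. The Cauchy–Schwarz inequality gives $P_U(\mathcal G)^2\le e^zP_0(\mathcal G)$. Thus either $P_U(\mathcal G^c)\ge1/2$ or $P_0(\mathcal G)\ge e^{-z}/4$. With (19), this proves (7).

Suppose now that the origin does not dominate, and take $z=\log n$. Either $E$ contains a covariate coordinate, or $E=\{0\}$ and we are in Case I. Translating the center along that coordinate gives $N\asymp2^{k/(2\nu)}$ perturbations with disjoint supports.

By (20), $\mathbb E_0\mathcal L_U\mathcal L_{U'}=1$ for any two distinct ones. The $\chi^2$ divergence of the uniform mixture of their sample laws from the sample law under $P_0$ is therefore at most $n^{c_5c^2}/N$. This tends to zero for small $c$, because $k\asymp\log n$. Every test between $P_0$ and the mixture then has error probabilities with sum at least $1-o(1)$. Apply this to the test that rejects when $\|\hat e-e_0\|_\infty\ge c_4\rho_n$. With (19), it gives (8). □

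### 3.2. Comparison of Rates

Consider the model assumptions of [2] on a rectangle $I\times\Delta$, with $d=1$. The joint density $g$ of $(T,X)$ is positive there and has bounded derivatives $\partial_t^i\partial_x^jg$ for $i,j\le3$. The covariate density $f^X$ is twice continuously differentiable. Both $f^X$ and $P(Y\ge1|X=x)$ are bounded below, which gives A₂. Since
$$h(t|x)=\frac{g(t,x)}{f^X(x)-\int_0^tg(u,x)\,du},$$
assumption A₃ holds for some $L$ with $\alpha\equiv1$ and $\mathbf s=(3,2)$. It holds with $\mathbf s=(3,3)$ if $f^X$ has a bounded third derivative.

| Setting | Bound in [2], away from $0$ | Theorem 5, on $[0,1]\times\Delta$ |
|---|---|---|
| Model assumptions of [2] | $(\log n/n)^{1/3}$ | $(\log n/n)^{2/5}$ |
| The same, with $(f^X)'''$ bounded | $(\log n/n)^{1/3}$ | $n^{-3/7}\log n$ |
| Varying $\alpha\le2$, all $s_i=3$, any $d$ | not covered | $(\log n/n)^{3/8}$ |
| Varying $\alpha\le2$, $\mathbf s=(6,3)$ | not covered | $n^{-3/7}\log n$ |

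In the third row the origin dominates, and the minimax rate at a fixed confidence level is $n^{-3/8}$ for every number of covariates.

## 4. Conclusion

Under A₁–A₃, we have determined the minimax uniform rate for the conditional elasticity on a window that includes the origin. The bound $A\ge1$ on the initial elasticity replaces the smoothness $s_0$ in time by $s_0/A$. Irregular covariate and censoring laws do not change the rate. A single estimator, which needs only an upper bound on the smoothness, attains the best rate compatible with summable error probabilities.

The results are asymptotic, and no finite-sample performance is claimed. The estimator of Theorem 6, which removes the logarithm when the origin dominates, uses $\mathbf s$ and $A$. Exact constants and laws with unbounded elasticity are not treated.
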